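# The Value of Coarse Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

Al-Najjar and Pai propose that decision makers discard feasible rules in order to avoid over-fitting. We determine the largest gain this can bring. We consider finite decision problems with payoffs in $[0,1]$ and $t$ i.i.d. observations, and measure performance by worst-case expected regret over all distributions. Up to an arbitrarily small slack in the constants and an additive term of order $\log(\text{number of feasible rules})/t$, discarding rules before maximizing the empirical payoff can divide regret by at most $2.514\ldots$. An arbitrary procedure can divide it by at most $1/(\sqrt\varphi-1)=3.676\ldots$, where $\varphi$ is the golden ratio. Examples with one observable and many actions show that both constants are exact. In the examples for the second constant, discarding rules achieves essentially none of the gain. The order of the additive term cannot be improved.

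## Contents

1. Introduction
2. The Model
3. So Much Caution, So Little Gain
4. Stakes, Fees, and Hurdles
5. Discussion

A. A Technical Primer on Gaussian Comparison and Urns
B. Proofs of the Bounds in Section 3
C. Proofs for the Examples in Section 4

*"Est modus in rebus."*¹

## 1 Introduction

A decision maker who picks the rule that did best on past data will sometimes reward luck. Al-Najjar and Pai (2009) build a theory of simplicity on this observation. Their agent first commits to a *frame*, a subset of the feasible rules, and then picks the empirically best rule in it. Categories, linear orders and satisficing are interpreted as frames.

The benchmark in that theory is the *naïve frequentist*, who discards nothing. Al-Najjar and Pai split the worst-case regret of a frame into a term for fit and a term for over-fit (their equation (5)), and show how to control the second. They leave the choice of frame open. The theory therefore does not say how much the best frame gains over no frame at all.

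We take up three questions:

- By how much can a frame reduce the naïve frequentist's worst-case regret?
- Could an agent gain more by correcting for over-fitting in some other way?
- Where can the large gains from coarseness come from?

Our answers apply to every finite problem with payoffs in $[0,1]$, when the $t$ observations are i.i.d. and their distribution is unrestricted. Let $\mathcal G$ be the feasible set of rules.

To the first question, the answer is a factor of $2.514\ldots$, up to an arbitrarily small slack and an additive term of order $\log|\mathcal G|/t$. This is a lower bound on fit plus over-fit for all frames at once. We construct problems and frames that approach the constant, so it cannot be lowered.

To the second, the answer is yes. With the same qualifications, the largest gain available to any procedure is a factor of $3.676\ldots$. In the problems where we approach this factor, the best frame does asymptotically no better than the naïve frequentist.

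To the third, the answer is that they must come from the additive term. This term is the square of the usual bound $\sqrt{\log|\mathcal G|/t}$ on over-fitting. It is attained when an action has a downside that a few observations may fail to reveal, and categorization can then gain an unbounded factor.

The treatment-choice literature asks related questions. Manski (2004) studies the regret of empirical success rules under coarser and finer conditioning. Stoye (2009) and Hirano and Porter (2009) identify optimal rules for two treatments. Kitagawa and Tetenov (2018) show that empirical welfare maximization attains the minimax rate over classes of given VC dimension.

With general payoffs, empirical maximization can fail where other procedures succeed (Shalev-Shwartz et al., 2010; Feldman, 2016). The closest precedent for the form of our bounds is Carmon, Livni and Yehudayoff (2023). In $d$-dimensional Euclidean convex Lipschitz problems, they show that it needs only $\tilde O(d/\epsilon)$ observations beyond the optimal $O(1/\epsilon^2)$. Cohen et al. (2025) find a similar two-term structure in multiclass classification. Lam (2021) and Yang and Yuan (2026) prove large-sample optimality properties of empirical maximization in a fixed problem. Besbes and Mouchtaki (2023) compare it with the optimal procedure exactly in the newsvendor problem. Our contribution is to find the exact constants across all finite problems, and to separate what frames can achieve from what general procedures can.

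---
¹ "There is a measure in things." Horace, *Satires*.

## 2 The Model

We follow Al-Najjar and Pai (2009). A decision problem consists of finite sets of observables $X$, outcomes $Y$ and actions $A$, a payoff $u:X\times Y\times A\to[0,1]$, and a nonempty feasible set $\mathcal G\subseteq\mathbf F$. Here $\mathbf F$ is the set of all rules $f:X\to A$. Their model has $\mathcal G=\mathbf F$, and so do all our examples.

For a distribution $P$ on $X\times Y$, write $Pf=E_P\,u(x,y,f(x))$. We extend this notation linearly to signed measures. For nonempty $\mathcal F\subseteq\mathcal G$, let
$$h_{\mathcal F}(P)=\max_{f\in\mathcal F}Pf,\qquad h=h_{\mathcal G}.$$

The agent sees $t$ independent draws from $P$, with empirical distribution $\nu$. A *procedure* is any map, possibly random, from samples to rules $\hat f\in\mathcal G$. Its *regret at $P$* is $h(P)-E[P\hat f]$.

A *frame* is a nonempty set $\mathcal F\subseteq\mathcal G$. Its procedure picks a rule in $\mathcal F$ that maximizes $\nu f$. Our results hold however ties are broken. Let $R_t(\mathcal F)$ be the supremum over $P$ of this procedure's regret. This is the criterion in equation (5) of Al-Najjar and Pai.

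**Definition 1.** *The naïve, coarse and minimax regrets are*
$$N_t=R_t(\mathcal G),\qquad C_t=\min_{\mathcal F\subseteq\mathcal G}R_t(\mathcal F),\qquad M_t=\inf_{\text{procedures}}\ \sup_P\ \big(h(P)-E[P\hat f]\big).$$

Clearly $M_t\le C_t\le N_t$. We ask how far apart these can be.

## 3 So Much Caution, So Little Gain

### 3.1 The Value of a Frame

For $\tau\ge0$, define
$$s(\tau)=\sqrt{1+\tau^2},\qquad a(\tau)=\frac{\tau^2}{s(\tau)}=s(\tau)-\frac1{s(\tau)},\qquad m(\tau)=e^{\tau^2/2}\int_\tau^\infty e^{-x^2/2}\,dx .$$
Let $\tau_1,\tau_2$ be the unique positive solutions (see Lemma B.1) of
$$s(\tau_2)\,m(\tau_2)\,a'(\tau_2)=1,\qquad a(\tau_1)=a(\tau_2)-(\tau_2-1)\,a'(\tau_2), \tag{1}$$
and put
$$\Gamma_C=s(\tau_1)\,e^{\tau_1^2/2}\,a'(\tau_2). \tag{2}$$
Numerically, $\tau_1\approx0.9987$, $\tau_2\approx1.1615$ and $\Gamma_C=2.514\ldots$.

**Theorem 1.**

*(i) For every $\delta>0$ there is a $K$, depending only on $\delta$, such that for every decision problem and every $t$,*
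$$N_t\le(\Gamma_C+\delta)\,C_t+K\,\frac{\log|\mathcal G|}{t}.$$

*(ii) For every $\Gamma<\Gamma_C$ and every $K$, there are a $t$ and a problem with $|X|=1$ and $\mathcal G=\mathbf F$ such that*
$$N_t>\Gamma\, C_t+K\,\frac{\log|\mathbf F|}{t}.$$

The intuition is that a frame good in all environments must resolve small differences between rules, and so must also respond to noise of the same size.

To see how this yields a number, fix $P$ and add to the rules' payoffs Gaussian noise equal to $\sigma$ times the sampling error. Let $B(\sigma)$ be the expected maximal payoff over $\mathcal G$, less $h(P)$. Let $b(\sigma)$ be the same quantity with the maximum taken over the frame. Both functions are convex. To first order, the naïve regret at $P$ is at most $B'(1)-B(1)$.

Now let nature perturb $P$ by $\tau$ times the sampling error. The agent sees total noise $s=s(\tau)$, and her frame has average regret
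$$B(\tau)-b(s)+b'(s)/s .$$
The problem becomes a game in which the agent chooses a convex $b\le B$ and nature chooses $\tau$. Equations (1) and (2) come from its solution. The appendices justify this reduction uniformly over all problems.

### 3.2 What Frames Leave on the Table

Let $\varphi=(1+\sqrt5)/2$, and put
$$\Gamma_M=\frac1{\sqrt\varphi-1}=3.676\ldots$$

**Theorem 2.**

*(i) For every $\delta>0$ there is a $K$, depending only on $\delta$, such that for every decision problem and every $t$,*
$$N_t\le(\Gamma_M+\delta)\,M_t+K\,\frac{\log|\mathcal G|}{t}.$$
*The bound also holds at each $P$. That is, one may replace $N_t$ by the naïve regret at $P$, and $M_t$ by the least average regret of any procedure under the Dirichlet prior with parameter $(t/\varphi)P$.*

*(ii) For every $\Gamma<\Gamma_M$ and every $K$, there are a $t$ and a problem with $|X|=1$ and $\mathcal G=\mathbf F$ such that*
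$$C_t>\Gamma\, M_t+K\,\frac{\log|\mathbf F|}{t}.$$

Part (ii) has $C_t$ on the left. Thus $\Gamma_M$ is the exact constant both for the naïve frequentist and for an agent who uses the best frame.

The golden ratio enters because $a(\sqrt\varphi)=1$. When nature perturbs $P$ by $\tau$ sampling errors, a Bayesian's posterior mean moves by $a(\tau)$ of them. At $\tau=\sqrt\varphi$, it moves exactly as much as the naïve frequentist's estimate does at $P$.

### 3.3 Unseen Downsides and Rich Environments

The additive term is needed.

**Theorem 3.** *For all $1\le n\le t$, there is a problem with $n+1$ observables, two actions and $\mathcal G=\mathbf F$ in which*
$$N_t\ge\frac{\log|\mathbf F|}{31\,t},$$
*while the frame with a single category, consisting of the two constant rules, has worst-case regret at most $1/t$.*

In this problem a risky action can beat a safe one only slightly, but can be much worse. An agent who conditions on $x$ takes the risk wherever she has seen one success and no failure. Pooling the observables removes this error.

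When the feasible set is large but structured, its cardinality can be replaced by Pollard's pseudo-dimension, the measure Al-Najjar and Pai use.

**Proposition 4.** *Suppose the functions $(x,y)\mapsto u(x,y,f(x))$, $f\in\mathcal G$, have pseudo-dimension at most $d\ge1$. Then the displayed bounds in Theorems 1(i) and 2(i) hold with $d\log(2t)$ in place of $\log|\mathcal G|$.*

## 4 Stakes, Fees, and Hurdles

Both constants are approached in betting problems. There is one observable, and $Y=\{1,\dots,n\}$ with $n=\lceil t^{1/4}\rceil+1$. A *direction* is a unit vector $v\in\mathbb R^n$ whose coordinates sum to zero. Let $V_t$ be a $1/t$-net of the directions, of size at most $(3t)^n$.

A *menu* is a finite set of pairs $(\beta,c)\in[0,1]\times[0,2]$, each a stake and a fee. It does not depend on $t$. An action is a menu item together with a direction $v\in V_t$, and it pays
$$\beta v_y-c/\sqrt t .$$
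An affine change of units puts these payoffs in $[0,1]$ and multiplies all regrets by the same constant. Regrets will be of order $t^{-1/2}$, whereas
$$\log|\mathbf F|/t=O(t^{-3/4}\log t)=o(t^{-1/2}). \tag{3}$$

*A hurdle beats every frame.* Take the menu $\{(0,0),(1,1-\eta)\}$ with $\eta>0$ small, so the agent may abstain or bet. When outcomes are uniform, every bet loses its fee. The best-looking direction nevertheless shows a gross gain of about $1/\sqrt t$, so the naïve frequentist bets. This is the optimizer's curse of Smith and Winkler (2006).

A frame cannot stop her. It must retain almost every direction, since each is very profitable in some environment. A different remedy works: bet only if the apparent gross gain is at least $\varphi/\sqrt t$. This divides worst-case regret by nearly $\Gamma_M$.

*The best use of a frame.* Now add a schedule of further items, with stakes rising from about $0.4$ to $1$ and fees rising from about $0.4$ to $1.4$. In every environment, each new action is strictly worse than one of the old ones. The frame keeps *only* the new actions. The agent then raises her stake gradually as the evidence strengthens, instead of jumping from zero to one. With the schedule in Appendix C, this divides worst-case regret by nearly $\Gamma_C$.

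## 5 Discussion

*The size of the over-fitting motive.* Whenever the naïve regret is large relative to $\log|\mathcal G|/t$, over-fitting can justify only a bounded proportional gain from coarseness. Larger gains require that regret to be at most of the order of the additive term. When $\log|\mathcal G|$ is of order $t$, the bounds are silent. Theorem 3 with $n=t$ shows that no bounded factor is possible there.

*Frames and Bayesians.* Al-Najjar and Pai contrast committing to a frame with committing to a prior. Theorem 2 measures the contrast. The naïve frequentist's regret at $P$ is, up to the additive term, within a factor of about $3.68$ of the average regret of a Bayesian whose prior is centered at $P$ and worth $t/\varphi$ observations.

*Limits of the results.* Our proof uses compactness and gives no explicit $K$. The constants are exact over the class of all finite problems, and may be smaller within a subclass. The extremal frames restrict actions, as Al-Najjar and Pai's satisficing frames do. We do not claim that categories or linear orders attain the constants. Restricting the set of environments could also make coarseness more valuable.

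## A A Technical Primer on Gaussian Comparison and Urns

Fix a problem, a distribution $P$ and a frame $\mathcal F$, and put $H=\log|\mathcal G|$. Let $\xi_f=u(x,y,f(x))-Pf$ with $(x,y)\sim P$, so that $|\xi_f|\le1$. Let $Z$ be a centered Gaussian vector with the same covariance $\Sigma$ as $\xi$. Define
$$W_{\mathcal F}(\sigma)=E\max_{f\in\mathcal F}\big(Pf+\sigma Z_f/\sqrt t\big).$$
This function is convex and even, hence nondecreasing on $[0,\infty)$. It is $\sqrt{H/t}$-Lipschitz, since $E\max_fZ_f\le\sqrt H$.

### A.1 Gaussian Comparison

We use Lindeberg's replacement method with a soft maximum, as in Chatterjee (2005). We need errors that are multiplicative in the variance. The derivative bounds that provide them are of the kind used by Bach (2010).

**Lemma A.1.** *Let $w_1,w_2,\dots$ be finitely many nonnegative numbers, let $\xi_j$ be independent copies of $\xi$, and let $\eta>0$. Put $\sigma_\pm^2=t\sum_jw_j^2e^{\pm16\eta tw_j}$. Then*
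$$W_{\mathcal F}(\sigma_-)-\frac H{\eta t}\ \le\ E\max_{f\in\mathcal F}\Big(Pf+\sum_jw_j\xi_{j,f}\Big)\ \le\ W_{\mathcal F}(\sigma_+)+\frac H{\eta t}.$$

**Proof.** Let $\Phi(v)=\log\sum_{f\in\mathcal F}e^{v_f}$ and $p=\nabla\Phi$. Put
$$\psi(v)=\operatorname{tr}\big(\Sigma\nabla^2\Phi(v)\big)=\tfrac12\sum_{f,f'}p_fp_{f'}\,E(\xi_f-\xi_{f'})^2 .$$
Along any direction in $[-1,1]^{\mathcal F}$, the first derivative of $\log(p_fp_{f'})$ lies in $[-4,4]$, and the second lies in $[-2,0]$. The second derivative of $\Phi$ along $\xi$ is $\frac12\sum p_fp_{f'}(\xi_f-\xi_{f'})^2$. Taylor's formula and $E\xi=0$ therefore give, for $c\ge0$,
$$\tfrac12c^2e^{-4c}\psi(v)\le E\Phi(v+c\xi)-\Phi(v)\le\tfrac12c^2e^{4c}\psi(v). \tag{4}$$

The same derivative bounds give $|\partial_\xi^2(p_fp_{f'})|\le16p_fp_{f'}$. Averaging over $\xi$ yields $|\operatorname{tr}(\Sigma\nabla^2\psi)|\le16\psi$. By the heat equation, $E\psi(v+\sqrt xZ)$ lies between $e^{-8x}\psi(v)$ and $e^{8x}\psi(v)$. Put $g(y)=E\Phi(v+yZ)-\Phi(v)$. Since $g(y)=\frac12\int_0^{y^2}E\psi(v+\sqrt xZ)\,dx$,
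$$\tfrac12y^2e^{-8y^2}\psi(v)\le g(y)\le\tfrac12y^2e^{8y^2}\psi(v).$$

Take $y_0=ce^{-3c}$, for which $8y_0^2\le c$. The function $g$ is convex and nondecreasing on $[0,\infty)$, with $g(0)=0$. Hence
$$g(ce^{-8c})\le g(y_0)\le\tfrac12c^2e^{-4c}\psi(v),\qquad g(ce^{8c})\ge e^{11c}g(y_0)\ge\tfrac12c^2e^{4c}\psi(v).$$
Together with (4), this shows that for all $v$ and all $c\ge0$,
$$E\Phi(v+ce^{-8c}Z)\le E\Phi(v+c\xi)\le E\Phi(v+ce^{8c}Z).$$

Apply this to the terms of $\eta t(Pf+\sum_jw_j\xi_{j,f})$ one at a time, with $c=\eta tw_j$ and independent copies of $Z$. Finally use $\max_f v_f\le\Phi(v)\le\max_f v_f+H$. ∎

### A.2 Urns

Fix $\tau>0$ and put $\alpha=t/\tau^2$. Draw $Q$ from the Dirichlet distribution with parameter $\alpha P$, and then sample i.i.d. from $Q$. Let $\nu_n$ be the empirical distribution of the first $n$ draws. The posterior mean of $Q$ is
$$\bar Q_n=P+\frac n{\alpha+n}(\nu_n-P).$$

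By Blackwell and MacQueen (1973), the draws have the following joint law. Draw $i+1$ is a fresh draw from $P$ with probability $\alpha/(\alpha+i)$. Otherwise it copies a uniformly chosen predecessor. A fresh draw and its descendants form a *cluster*. The partition into clusters is exchangeable, and the values of the clusters are i.i.d. from $P$, independently of it.

Let $n_j$ be the cluster sizes among the first $n$ draws. For $\tau=0$, we take $Q=P$ and all $n_j=1$.

**Lemma A.2.** *Fix $\tau\ge0$ and an integer $L\ge1$. Let $n=Lt$ and $S(x)=n^{-1}\sum_jn_j^2e^{xn_j}$. For small $|x|$ and large $t$,*
$$ES(x)=1+L\tau^2+O(|x|+1/t),\qquad \operatorname{Var}S(x)=O(1/t).$$
*All thresholds and constants depend only on $\tau$ and $L$.*

**Proof.** The case $\tau=0$ is immediate. Otherwise assume $\alpha\ge2$. Let $J_l$ count the clusters of size $l$. Put $\pi_l=\prod_{i=1}^l\frac{n-i+1}{\alpha+n-i}$ for $l\le n$, and $\pi_l=0$ for $l>n$. Then
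$$EJ_l=\frac\alpha l\pi_l,\qquad E\big[J_l(J_{l'}-1_{l=l'})\big]=\frac{\alpha^2}{ll'}\pi_{l+l'} .$$
These are Watterson's (1974) formulas. They follow from exchangeability, by computing the probability that the last draws form the specified clusters.

The factors in $\pi_l$ decrease with $i$. So $\pi_{l+l'}\le\pi_l\pi_{l'}$, and $\pi_l\le\rho^l$ with $\rho=2L\tau^2/(1+2L\tau^2)<1$. When $\rho e^{2|x|}$ is bounded away from $1$ from below, it follows that
$$\operatorname{Var}S(x)\le\frac\alpha{n^2}\sum_ll^3e^{2|x|l}\rho^l=O(1/t),$$
$$|ES(x)-ES(0)|\le|x|\,\frac\alpha n\sum_ll^2e^{|x|l}\rho^l=O(|x|).$$
Two given draws share a cluster with probability $1/(\alpha+1)$. Hence $ES(0)=1+(n-1)/(\alpha+1)=1+L\tau^2+O(1/t)$. ∎

Call a sequence of problems, distributions $P$, frames $\mathcal F$, sample sizes $t$ and numbers $\epsilon\in(0,1]$ *regular* if $|\mathcal G|\ge2$ and $H/t=o(\epsilon)$. We suppress the index of the sequence. Along a regular sequence, $t\to\infty$.

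**Lemma A.3.** *Fix $\tau\ge0$, an integer $L\ge1$, and $\lambda>0$. Put $\sigma=\lambda\sqrt{\tau^2+1/L}$ and fix $0<\gamma<\sigma$. Along a regular sequence,*
$$W_{\mathcal F}(\sigma-\gamma)-o(\epsilon)\le E\,h_{\mathcal F}\big(P+\lambda(\nu_{Lt}-P)\big)\le W_{\mathcal F}(\sigma+\gamma)+o(\epsilon).$$

**Proof.** Condition on the partition into clusters, and apply Lemma A.1 with $w_j=\lambda n_j/(Lt)$. Then
$$\sigma_\pm^2=\frac{\lambda^2}L\,S(\pm16\eta\lambda/L).$$
By Lemma A.2, we can fix $\eta>0$ so that $\bar\sigma_\pm=(E\sigma_\pm^2)^{1/2}$ is eventually within $\gamma$ of $\sigma$. The same lemma gives
$$E|\sigma_\pm-\bar\sigma_\pm|\le E|\sigma_\pm^2-\bar\sigma_\pm^2|/\bar\sigma_\pm=O(t^{-1/2}).$$
Since $W_{\mathcal F}$ is $\sqrt{H/t}$-Lipschitz, replacing $\sigma_\pm$ by $\bar\sigma_\pm$ costs $O(\sqrt H/t)$. This error and $H/(\eta t)$ are both $o(\epsilon)$. ∎

## B Proofs of the Bounds in Section 3

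Write
$$\kappa=1/\Gamma_C,\qquad s_i=s(\tau_i),\qquad \beta_0=1/a'(\tau_2)=s_2\,m(\tau_2),\qquad \omega=e^{-\tau_1^2/2}.$$
Then (1) and (2) give
$$\beta_0\big(a(\tau_2)-a(\tau_1)\big)=\tau_2-1,\qquad \kappa=\omega\beta_0/s_1. \tag{5}$$
We begin with three lemmas.

**Lemma B.1.** *The equations (1) have unique positive solutions, and $0<\tau_1\le1<\tau_2<1.2$. The function $sm$ increases to $1$ on $[\tau_2,\infty)$. Also $\kappa>1-\omega$.*

**Proof.** We have $m'=\tau m-1$, $a'=\tau(2+\tau^2)/s^3$ and $a''=(2-\tau^2)/s^5$. The first equation in (1) says that $m=q$, where $q=(1+\tau^2)/(\tau(2+\tau^2))$. Differentiation gives
$$\big[e^{-\tau^2/2}(m-q)\big]'=e^{-\tau^2/2}\frac{2-\tau^2}{\tau^2(2+\tau^2)^2},\qquad (sm)'=\frac{\tau(2+\tau^2)}{s}(m-q).$$
So $e^{-\tau^2/2}(m-q)$ increases from $-\infty$ on $(0,\sqrt2]$, and then decreases to $0$. It has exactly one zero, beyond which it is positive. Hence $sm$ increases on $[\tau_2,\infty)$, and its limit is $1$ because $m(\tau)\sim1/\tau$. The values $m(1)<0.66<q(1)$ and $m(1.2)>0.592>q(1.2)$ place $\tau_2$ in $(1,1.2)$.

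The function $a$ increases from $0$ and is convex on $[0,\sqrt2]$. The right side of the second equation in (1) is the tangent to $a$ at $\tau_2$, evaluated at $1$. It is therefore at most $a(1)$. It is positive because $a(\tau_2)>0.7$ and $a'(\tau_2)<a'(1.2)<1.084$. Thus $0<\tau_1\le1$. Finally,
$$\kappa\ge\frac{e^{-1/2}}{1.084\sqrt2}>0.395>1-e^{-1/2}\ge1-\omega. \qquad∎$$

The next lemma supplies nature's strategy against frames. Here $b'_-$ is the left derivative.

**Lemma B.2.** *There is a probability measure $\mu$ on $(0,\infty)$ with $\int(\tau-1)_+\,d\mu=\kappa$ and $\mu((0,1])<\kappa$ that has the following property. Suppose $B\ge0$ and $b$ are convex on $(0,\infty)$, $b$ is bounded below, and*
$$B(\tau)\le r+b(s(\tau))-b'_-(s(\tau))/s(\tau)\qquad\text{for all }\tau>0. \tag{6}$$
*Then $\int B\,d\mu\le r+b(1)$.*

**Proof.** Put $p=s_2(s_2-s_1)$. Then $0<p<1$, because $s_2-1/s_2=a(\tau_2)<a(1.2)<1<s_1$. Let $\mu$ consist of:

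- the density $\tau e^{-\tau^2/2}$ on $(0,\tau_1)$;
- an atom of mass $\omega p$ at $\tau_2$;
- the density $\omega(1-p)\,\tau e^{-(\tau^2-\tau_2^2)/2}$ on $(\tau_2,\infty)$.

This is a probability measure, and $\mu((0,1])=1-\omega<\kappa$. By (5),
$$\int(\tau-1)_+\,d\mu=\omega\big[\tau_2-1+(1-p)m(\tau_2)\big]=\omega\beta_0\Big[a(\tau_2)-a(\tau_1)+\frac1{s_2}-s_2+s_1\Big]=\frac{\omega\beta_0}{s_1}=\kappa .$$

Let $U(\tau)=b(s)-b'_-(s)/s$, where $s=s(\tau)$. Almost everywhere, $U(\tau)\,\tau e^{-\tau^2/2}$ is the derivative of the locally Lipschitz function $-b(s(\tau))e^{-\tau^2/2}$. Since $b$ is bounded below,
$$\begin{aligned}\limsup_{T\to\infty}\int_{(0,T]}U\,d\mu&\le b(1)-\omega b(s_1)+\omega pU(\tau_2)+\omega(1-p)b(s_2)\\&=b(1)+\omega\big[b(s_2)-(s_2-s_1)b'_-(s_2)-b(s_1)\big].\end{aligned}$$
The bracket is nonpositive by convexity. Integrating (6) completes the proof. ∎

For $\tau>0$, let $r_\tau$ be the least average regret of any procedure under the Dirichlet prior of Section A.2. Then
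$$r_\tau=Eh(Q)-Eh(\bar Q_t)\le M_t .$$

**Lemma B.3.** *Take a regular sequence in which $\epsilon$ is the naïve regret at $P$. Suppose that $r_T\le\epsilon$ along the sequence, for some fixed $T>1$. Then, along a subsequence, $(W_{\mathcal G}-h(P))/\epsilon$ converges locally uniformly on $(0,T)$ to a convex nondecreasing function $B\ge0$. Moreover:*

*(a) $B'_+(1)\ge1+B(1)$;*

*(b) $\liminf\,(Eh(Q)-h(P))/\epsilon\ge B(\tau)$ under the prior with parameter $\tau$, for each $\tau\in(0,T)$;*

*(c) $\liminf\, r_T/\epsilon\ge B(T-)-B(a(T))$.*

**Proof.** Fix $\tau>0$. The posterior mean $\bar Q_{Lt}$ has the form in Lemma A.3, with
$$\lambda=\frac{L\tau^2}{1+L\tau^2},\qquad \sigma=\tau\sqrt{\frac{L\tau^2}{1+L\tau^2}} .$$
This $\sigma$ equals $a(\tau)$ at $L=1$, and tends to $\tau$ as $L\to\infty$. By Jensen's inequality, $Eh(Q)\ge Eh(\bar Q_{Lt})$. Hence, for every small fixed $\gamma>0$,
$$Eh(Q)\ge W_{\mathcal G}(\tau-\gamma)-o(\epsilon),\qquad r_\tau\ge W_{\mathcal G}(\tau-\gamma)-W_{\mathcal G}(a(\tau)+\gamma)-o(\epsilon). \tag{7}$$

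Let $\tilde B=(W_{\mathcal G}-h(P))/\epsilon$. It is convex and nondecreasing, with $\tilde B(0)=0$. So (7) at $\tau=T$ gives
$$\Big(1-\frac{a(T)+\gamma}{T-\gamma}\Big)\tilde B(T-\gamma)\le1+o(1).$$
Since $a(T)<T$, the functions $\tilde B$ are uniformly bounded on compact subsets of $[0,T)$. By convexity, a subsequence converges locally uniformly on $(0,T)$. Parts (b) and (c) follow from (7).

For (a), sample from $P$, and let $\hat f$ be the naïve choice. For $1<\lambda<T$,
$$h\big(P+\lambda(\nu-P)\big)\ge\lambda h(\nu)-(\lambda-1)P\hat f .$$
Take expectations, and use $E[P\hat f]=h(P)-\epsilon$. Lemma A.3 with $\tau=0$ and $L=1$ then gives
$$B(\lambda)\ge\lambda B(1)+\lambda-1 .$$
Subtract $B(1)$, divide by $\lambda-1$, and let $\lambda\downarrow1$. ∎

**Proof of Theorem 1(i).** Suppose the claim fails for some $\delta$. Then for each integer $k\ge1$ there are a problem, a sample size $t$, a frame $\mathcal F$ and a distribution $P$ such that the naïve regret $\epsilon$ at $P$ satisfies
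$$\epsilon>(\Gamma_C+\delta)R_t(\mathcal F)+kH/t .$$
Since $\epsilon>0$, we have $|\mathcal G|\ge2$, so this sequence is regular. Put $r=1/(\Gamma_C+\delta)<\kappa$. For every $\tau$,
$$r_\tau\le R_t(\mathcal F)\le r\epsilon .$$
By Lemma B.3 and diagonalization, we obtain a limit $B$ on all of $(0,\infty)$.

The functions $(W_{\mathcal F}-h(P))/\epsilon$ are convex, nondecreasing, and at most $(W_{\mathcal G}-h(P))/\epsilon$. They are at least $-r$, because $h(P)-h_{\mathcal F}(P)\le R_t(\mathcal F)$. Along a further subsequence, they converge locally uniformly to a convex function $b$ with $-r\le b\le B$.

We next prove (6). Fix $\tau>0$ and write $s=s(\tau)$. Draw $Q$ and the sample as in Section A.2, and let $\hat f$ be the frame's choice. For $\lambda>0$, put
$$\ell(\lambda)=E\big[(P+\lambda(\nu-P))\hat f\big],\qquad g(\lambda)=E\,h_{\mathcal F}\big(P+\lambda(\nu-P)\big).$$
The function $\ell$ is affine, $\ell\le g$, and $\ell(1)=g(1)$. So its slope is at least $(g(1)-g(\lambda))/(1-\lambda)$ for every $\lambda<1$. The formula for the posterior mean gives
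$$E[Q\hat f]=\ell(1-s^{-2})\le g(1)-\frac1{s^2}\cdot\frac{g(1)-g(\lambda)}{1-\lambda}.$$
By Lemma A.3, $(g(\lambda)-h(P))/\epsilon\to b(\lambda s)$. Pass to the limit, and then let $\lambda\uparrow1$:
$$\limsup\,\big(E[Q\hat f]-h(P)\big)/\epsilon\le b(s)-b'_-(s)/s .$$
Since $Eh(Q)-E[Q\hat f]\le R_t(\mathcal F)\le r\epsilon$, Lemma B.3(b) yields (6).

By Lemma B.3(a), $B(\tau)-B(1)\ge(1+B(1))(\tau-1)$ for $\tau>1$. For $\tau\le1$, we have $B(\tau)-B(1)\ge-B(1)$. Lemma B.2 and $b(1)\le B(1)$ now give
$$r\ge\int\big(B(\tau)-B(1)\big)\,d\mu\ge(1+B(1))\,\kappa-B(1)\,\mu((0,1])\ge\kappa .$$
This contradicts $r<\kappa$. ∎

**Proof of Theorem 2(i).** Let $T=\sqrt\varphi$. Since $1+\varphi=\varphi^2$, we have $a(T)=1$. As $r_T\le M_t$, it suffices to prove the bound at each $P$.

If that bound fails, there is a regular sequence in which $\epsilon$ is the naïve regret at $P$ and $r_T\le\epsilon/(\Gamma_M+\delta)$. By Lemma B.3 and convexity,
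$$\frac1{\Gamma_M+\delta}\ge B(T-)-B(1)\ge(T-1)B'_+(1)\ge T-1=\frac1{\Gamma_M},$$
a contradiction. ∎

**Proof of Theorem 3.** Let $X=\{0,\dots,n\}$ and $Y=A=\{0,1\}$. Action $0$ pays $1-1/(4t)$, and action $1$ pays $y$.

The frame of constant rules selects action $1$ exactly when every observed $y$ equals $1$. If $p$ is the probability that $y=0$, its regret is at most
$$\frac1{4t}+p(1-p)^t\le\frac1{4t}+\frac1{et}<\frac1t .$$

Now give each $x\ge1$ probability $1/t$, put the remaining mass on $x=0$, and let $y$ be an independent fair coin. With probability at least $1/(2e)$, a given $x\ge1$ is observed exactly once, and with $y=1$. The naïve frequentist then takes action $1$ at $x$, which costs at least $1/(4t)$. So $N_t\ge n/(8et)$. Finally, $\log|\mathbf F|\le2n\log2$ and $16e\log2<31$. ∎

**Proof of Proposition 4.** We first reduce the support of $P$. Let $\tilde P$ be the empirical distribution of $t^3$ draws from $P$. Then $Eh(\tilde P)\ge h(P)$. A sample of size $t$ from $\tilde P$ reuses one of these draws with probability at most $1/t$. Given no reuse, the sample is i.i.d. from $P$, and the conditional expectation of $\tilde P\hat f$ given the sample is at most $P\hat f+t^{-2}$. So some realization of $\tilde P$ has naïve regret at least that at $P$, less $2/t$.

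In the proofs of Theorems 1(i) and 2(i), now with $H=d\log(2t)$, we may therefore assume that $P$ has at most $t^3$ atoms. On these atoms, round all payoffs up to multiples of $1/t$. A rounded payoff vector is determined by at most $t^4$ comparisons of a payoff with a threshold. These comparisons form a set system of VC dimension at most $d$. Sauer's (1972) lemma says that such a system on $j$ points has at most $(j+1)^d$ members. So there are at most $(t^4+1)^d\le e^{4H}$ rounded vectors.

Define $W_{\mathcal F}$ and $W_{\mathcal G}$ using the rounded vectors. Rounding changes $h_{\mathcal F}(P+\lambda(\nu_n-P))$ by at most $(1+2\lambda)/t=o(\epsilon)$. Thus Lemma A.3 still holds for the original $h_{\mathcal F}$. Rounding also changes $h(P)$ by only $o(\epsilon)$, which does not affect the limits. The remaining arguments are unchanged. ∎

## C Proofs for the Examples in Section 4

Multiply all payoffs by $\sqrt t$. Let $\bar P$ be uniform on $Y$, and put
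$$\theta=\sqrt t(P-\bar P),\qquad g=\sqrt t(\nu-P),\qquad \hat\theta=\theta+g .$$
The action $(\beta,c,v)$ has true payoff $\beta\langle v,\theta\rangle-c$ and empirical payoff $\beta\langle v,\hat\theta\rangle-c$. Let $\hat v$ maximize $\langle v,\hat\theta\rangle$ over $V_t$. When $\hat\theta\ne0$, this is a point of $V_t$ nearest to $\hat\theta/|\hat\theta|$, so it is within $1/t$ of that vector.

**Lemma C.1.** *Take any sequence of distributions $P$, with $t\to\infty$.*

*(a) If $|\theta|\to\tau<\infty$, then $\langle\hat v,\hat\theta\rangle\to s(\tau)$ and $\langle\hat v,\theta\rangle\to a(\tau)$ in probability.*

*(b) Suppose $|\theta|\to\infty$. A procedure that chooses $(1,c,\hat v)$ whenever $\langle\hat v,\hat\theta\rangle$ exceeds a fixed constant has expected payoff $|\theta|-c-o(1)$.*

**Proof.** Put $e_i=\delta_{y_i}-P$ and $p=\max_yP(y)$. Then $g=t^{-1/2}\sum_ie_i$. Also $E|g|^2=E|e_i|^2\le1$, and $E\langle e_i,w\rangle^2\le p|w|^2$ for every $w$.

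In case (a), $p\le1/n+|\theta|/\sqrt t\to0$. So $\langle g,\theta\rangle\to0$ in probability. Further,
$$|g|^2=\frac1t\sum_i|e_i|^2+\frac1t\sum_{i\ne j}\langle e_i,e_j\rangle .$$
The first term tends to $1$, since $|e_i|^2=1-2P(y_i)+|P|^2$. The second has mean zero and variance at most $2p$. Thus $|\hat\theta|^2\to1+\tau^2$ and $\langle\hat\theta,\theta\rangle\to\tau^2$ in probability. This proves (a).

In case (b), let $v^*=\theta/|\theta|$. Then $|\hat v-v^*|\le2|g|/|\theta|+1/t$. Using $|\theta|\le\sqrt t$,
$$|\theta|-E\langle\hat v,\theta\rangle=\tfrac12|\theta|\,E|\hat v-v^*|^2\le4/|\theta|+t^{-3/2}\to0 .$$
Also $\langle\hat v,\hat\theta\rangle\ge(|\theta|-|g|)/2$. By Chebyshev's inequality, the fixed constant is exceeded except with probability $O(|\theta|^{-2})$. On the exceptional event the payoff changes by $O(|\theta|)$. ∎

To bound the limit superior of a worst-case regret, it suffices to consider subsequences along which $|\theta|$ converges in $[0,\infty]$. When the limit is finite, payoffs are bounded, so convergence in probability controls expectations.

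**Proof of Theorem 1(ii).** *The schedule.* Define $b$ on $[1,\infty)$ by $b(1)=0$ and, writing $s=s(\tau)$,
$$b'(s)=\begin{cases}\kappa\,s\,e^{\tau^2/2},&0\le\tau\le\tau_1,\\ \beta_0,&\tau_1\le\tau\le\tau_2,\\ s\,m(\tau),&\tau\ge\tau_2.\end{cases}$$
By (5) and Lemma B.1, $b'$ is continuous and nondecreasing, and runs from $\kappa$ to the limit $1$. So $b$ is convex. The flat segment plays the role of ironing in Myerson (1981).

Let $U(\tau)=b(s)-b'(s)/s$. We claim that
$$U(\tau)\ge(\tau-1)_+-\kappa\qquad\text{for all }\tau\ge0. \tag{8}$$

- On $[0,\tau_1]$, we have $b(s)=\kappa(e^{\tau^2/2}-1)$. So $U=-\kappa$.
- On $[\tau_1,\tau_2]$, we have $U=-\kappa+\beta_0(a(\tau)-a(\tau_1))\ge-\kappa$. Here $U'=a'(\tau)/a'(\tau_2)\le1$, and $U(\tau_2)=\tau_2-1-\kappa$ by (5). So also $U(\tau)\ge\tau-1-\kappa$.
- On $[\tau_2,\infty)$, we have $U'=\tau m-m'=1$. So $U=\tau-1-\kappa$.

This proves (8). The last case also gives $b(s)=\tau-1-\kappa+m(\tau)$, so $b$ has the asymptote $s-1-\kappa$.

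*The menu.* Fix $\eta\in(0,1)$. Choose finitely many tangent lines $\beta s-c$ to $b$, including the tangent at $1$, and add the asymptote. Choose them so that consecutive slopes differ by at most $\eta$, and their upper envelope is within $\eta$ of $b$ on $[1,\infty)$. Let $\mathcal M$ be the set of their pairs $(\beta,c)$.

Each line has slope in $[\kappa,1]$ and is nonpositive at $s=1$. Each fee lies in $[\kappa,1+\kappa]$. Among the lines with slope at least $b'(s)$, the value at $s$ strictly decreases with the slope. So any line that attains the envelope at $s$ has slope at most $b'(s)+\eta$.

The feasible menu is $\mathcal M\cup\{(0,0),(1,1-\eta)\}$. Its upper envelope is $(\sigma-1+\eta)_+$, and every line in $\mathcal M$ lies strictly below this. In particular, the best true payoff is at most $(|\theta|-1+\eta)_+$.

*The naïve frequentist.* Take $P=\bar P$. By Lemma C.1(a), $\langle\hat v,\hat\theta\rangle\to1$. So she chooses the item $(1,1-\eta)$ with probability tending to one. Its true payoff is $-(1-\eta)$, while abstaining pays $0$. Hence
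$$\liminf\sqrt t\,N_t\ge1-\eta .$$

*The frame.* Let $\mathcal F=\mathcal M\times V_t$. Suppose $|\theta|\to\tau<\infty$, and write $s=s(\tau)$. With probability tending to one, the chosen item attains the envelope of $\mathcal M$ at $s$. For any such item, the limiting true payoff is
$$\beta a(\tau)-c=(\beta s-c)-\beta/s\ge U(\tau)-2\eta .$$
By (8), the limiting regret is at most $\kappa+3\eta$.

If $|\theta|\to\infty$, apply Lemma C.1(b) to the item $(1,1+\kappa)$, which has the largest stake in $\mathcal M$. The limiting regret is then at most $\kappa+\eta$. Hence
$$\limsup\sqrt t\,C_t\le\kappa+3\eta .$$

Given $\Gamma<1/\kappa$, choose $\eta$ with $1-\eta>\Gamma(\kappa+3\eta)$. By (3), the claim holds for all large $t$. ∎

**Proof of Theorem 2(ii).** Use the menu $\{(0,0),(1,1-\eta)\}$, with $\eta\in(0,1)$ small.

*The hurdle.* Consider the procedure that bets in direction $\hat v$ if $\langle\hat v,\hat\theta\rangle\ge\varphi$, and otherwise abstains. Note that $s(\sqrt\varphi)=\varphi$. Let $|\theta|\to\tau<\infty$.

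- If $\tau\le\sqrt\varphi$, abstaining has limiting regret at most $\sqrt\varphi-1+\eta$.
- If $\tau\ge\sqrt\varphi$, betting has limiting regret $\tau-a(\tau)\le\sqrt\varphi-1$. To see the inequality, recall that $a(\sqrt\varphi)=1$, and note that $a'(\tau)\ge1$ exactly when $\tau^4+\tau^2\ge1$.

By Lemma C.1(a), the procedure abstains with probability tending to one if $\tau<\sqrt\varphi$, and bets with probability tending to one if $\tau>\sqrt\varphi$. At $\tau=\sqrt\varphi$ both bounds apply. If $|\theta|\to\infty$, the regret vanishes by Lemma C.1(b). Therefore
$$\limsup\sqrt t\,M_t\le\sqrt\varphi-1+\eta .$$

*Every frame.* Take any sequence of frames with $\sqrt t\,R_t(\mathcal F)\le1$, along any sample sizes tending to infinity. For a direction $v$, consider the distribution $P=\bar P+v/n$. Here $\theta=(\sqrt t/n)\,v$, and $\sqrt t/n\to\infty$.

The frame must contain an action whose payoff at $P$ is within $1$ of the optimum. For large $t$ this action is a bet, and its direction $v'$ satisfies
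$$\langle v',v\rangle\ge1-\frac1{2t^2}-\frac n{\sqrt t}=1-o(1),$$
uniformly in $v$.

Now take $P=\bar P$, and apply this with $v=g/|g|$. The frame contains a bet with empirical payoff at least $(1-o(1))|g|-(1-\eta)$, which tends to $\eta>0$ in probability. So the agent bets with probability tending to one, and loses $1-\eta$. Frames with $\sqrt t\,R_t(\mathcal F)>1$ do no better. Hence
$$\liminf\sqrt t\,C_t\ge1-\eta .$$

Given $\Gamma<\Gamma_M$, choose $\eta$ with $1-\eta>\Gamma(\sqrt\varphi-1+\eta)$, and use (3). ∎
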